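# A Short Proof of Consistency for Community Detection via Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods of community detection maximize a function of the adjacency matrix over exponentially many label vectors. Le, Levina and Vershynin restricted the search to the extreme points of a low-dimensional projection of the label cube. They proved a general error bound for this method and, by separate calculations, its consistency for four standard criteria. We give a short proof of these five theorems at full strength. The proof compares the output with one candidate, found by maximizing a linear function. For the four criteria, we combine this with inequalities for a $2\times2$ confusion matrix. No eigenvector is computed, and the shape of the projected cube plays no role.

*Keywords:* community detection, stochastic block model, low-rank approximation, extreme points.

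## 1. Introduction

The nodes of a network often fall into groups with different patterns of connection, and community detection aims to recover these groups from the adjacency matrix $A$. The standard models are the stochastic block model (SBM) [5] and its degree-corrected version (DCSBM) [6]. We consider undirected networks with $n\ge2$ nodes and two communities, so that an assignment is a label vector $e\in\{-1,1\}^n$.

Most criteria for choosing $e$ depend on a few counts. Let $Z_e$ be the $n\times2$ matrix with columns $(\mathbf 1+e)/2$ and $(\mathbf 1-e)/2$, and let $n_1,n_2$ be its column sums. Put $O=O(e)=Z_e^TAZ_e$ and $O_k=O_{k1}+O_{k2}$. The profile log-likelihoods of the DCSBM [6] and the SBM [2] are

$$
Q_{DC}=\sum_{k,l}O_{kl}\log\frac{O_{kl}}{O_kO_l},\qquad
Q_{BM}=\sum_{k,l}O_{kl}\log\frac{O_{kl}}{n_kn_l}.
$$

The Newman–Girvan modularity [9], up to a factor free of $e$, and the community extraction criterion [13] are

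$$
Q_{NG}=\frac{2O_1O_2}{O_1+O_2}-2O_{12}=\frac{2\det O}{O_1+O_2},\qquad
Q_{EX}=\frac{n_2}{n_1}O_{11}-O_{12}=\frac{n}{n_1}O_{11}-O_1 .
$$

A term whose edge count vanishes is read as zero.

To avoid searching all $2^n$ labels, Le, Levina and Vershynin [7] project the cube $[-1,1]^n$ onto an estimate of the column space of $\mathbb E[A]$ and search only the extreme points of the image. Their main result [7, Theorem 2.2] bounds the error for a general class of objectives with convex population version. The four criteria above do not fit it directly, so their consistency [7, Theorems 3.1–3.4] takes further work. That work includes explicit eigenvectors, an approximation of the projected cube by a parallelogram, and third derivatives of the likelihoods along its sides.

Here we derive all five theorems from one observation: the restricted search contains a maximizer of every linear function whose coefficient vector lies in the estimated subspace. Applied to the gradient of the population objective, this gives the general theorem. Applied to the true label vector, weighted by the degree parameters, it gives a candidate close to the truth, with no convexity assumption. It then remains to show that the population criteria penalize errors at a linear rate, which follows from the determinant of the confusion matrix.

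The ingredients have precedents. Linearization is the usual way to maximize a convex function of low rank [4, 10]. Soltanalian and Mousavi [12, Theorem 3.4] handle an inexact direction for quadratic objectives by the same Cauchy–Schwarz step that we use. Confusion matrices underlie the consistency theory of [2, 14]. The reading of $Q_{DC}$ as a mutual information appears in [6], and Arts [1, Lemma 3] uses the data processing inequality to identify its population maximizer. The quantitative form we need is a two-state case of the contraction inequality of Cohen et al. [3] (see also [11]), and we prove it directly.

Section 2 states the general bound, and Section 3 treats the four criteria and compares our argument with the original. All proofs are in the Appendix. Results of [7] are numbered as in its arXiv version.

## 2. A general bound for optimization via low-rank approximation

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $A$ and $B$ be symmetric $n\times n$ matrices with entries bounded by an absolute constant, and let $B$ have rank $m$. For $T\in\{A,B\}$ and $e\in[-1,1]^n$, define

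$$
f_T(e)=\sum_{j=1}^\kappa g_j\big(h_{T,j}(e)\big),\qquad h_{T,j}(e)=(e+s_{j1})^T\,T\,(e+s_{j2}),
$$

where $\kappa$ and the vectors $s_{j1},s_{j2}\in\{-1,1\}^n$ are fixed.

Let the rows of the $m\times n$ matrix $U_B$ be orthonormal eigenvectors of $B$ for its nonzero eigenvalues. Let $U_A$ be any $m\times n$ matrix, and let $\mathcal E_A$ be the set of label vectors $e$ such that $U_Ae$ is an extreme point of $U_A[-1,1]^n$. The method of [7] returns any

$$
e^*\in\arg\max\{f_A(e):e\in\mathcal E_A\}. \tag{2.1}
$$

We measure the quality of $U_A$ by

$$
\eta=\|(I-\Pi)B\|,
$$

where $\Pi$ is the orthogonal projection onto the row space of $U_A$. The following lemma is all we need to know about $\mathcal E_A$.

**Lemma 2.1.** *For every $c\in\{-1,1\}^n$ and $z\in\mathbb R^n$ there is $\tilde c\in\mathcal E_A$ such that*

$$
\langle Bz,\,c-\tilde c\rangle\le\eta\,\|z\|\,\|c-\tilde c\|.
$$

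Now let $c$ maximize $f_B$ over $\{-1,1\}^n$, and let $\Delta=\max f_B-\min f_B>0$, with both extrema taken over the cube. The assumptions of [7] are as follows, for constants $M_1,M_3,M_4>0$.

**(1)** The $g_j$ are continuously differentiable, and $|g_j'(t)|\le M_1\log(|t|+2)$.

**(2)** $f_B$ is convex on $[-1,1]^n$.

**(3)** $\|c-e\|^2\le M_3\sqrt n\,\|U_B(c-e)\|$ for all $e\in\{-1,1\}^n$.

**(4)** $f_B(c)-f_B(e)\ge\Delta\,\|U_B(c-e)\|/(M_4\sqrt n)$ for all $e\in[-1,1]^n$.

Assumption (1) is needed only on an interval containing the values of $h_{A,j}$ and $h_{B,j}$. In [7] it is written for $t\ge0$, the range of edge counts. Assumption (2) is stated there on $U_B[-1,1]^n$, which is equivalent because $f_B(e)$ depends only on $U_Be$.

**Theorem 2.2.** *Under assumptions (1)–(4), there is a constant $M$, independent of $n$, such that*

$$
\frac1n\|e^*-c\|^2\le\frac{Mn\log n\,\big(\eta+\|A-B\|\big)}{\Delta}
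\le\frac{Mn\log n\,\big(\|B\|\,\|U_A-U_B\|+\|A-B\|\big)}{\max f_B-\min f_B}.
$$

The outer inequality is Theorem 2.2 of [7]. The proof, in Appendix A, applies Lemma 2.1 with $Bz=\nabla f_B(c)$.

### 2.1. The error of the low-rank approximation

The next lemma gives the second inequality in Theorem 2.2. It also records a standard truncation bound, which replaces the Davis–Kahan theorem and requires no eigenvalue gap.

**Lemma 2.3.** *We always have $\eta\le\|B\|\,\|U_A-U_B\|$. If the rows of $U_A$ are $m$ leading eigenvectors of $A$, then also $\eta\le2\|A-B\|$.*

Here eigenvalues are ordered by absolute value. If $B$ is positive semidefinite, they may also be ordered by signed value.

## 3. Applications to community detection

Let $c$ now be the true label vector, with communities of sizes $n\pi_1,n\pi_2>0$. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with $1/\xi\le\theta_i\le\xi$, and set

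$$
B=\frac{\lambda}{n}\,\Theta Z_cPZ_c^T\Theta,\qquad P=\begin{pmatrix}1&r\\ r&\omega\end{pmatrix}. \tag{3.1}
$$

The entries of $B$ lie in $[0,1]$. The matrix $A$ is symmetric and binary, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(B_{ij})$ for $i<j$. This is the DCSBM, and $\Theta=I$ gives the SBM. The parameters $r,\omega,\pi,\xi$ are fixed, while $\lambda=\lambda_n$ is the order of the expected degree. If the $\theta_i$ are random, as in [7], we condition on them.

### 3.1. Maximizing the likelihoods, the modularity and the extraction criterion

The table lists the setting for each criterion, together with a factor $\ell$ and a loss $d(e)$. The first three criteria are invariant under $e\mapsto-e$, so their loss is necessarily measured up to sign.

| Criterion | Model | Parameters | $\ell$ | $d(e)$ |
|---|---|---|---|---|
| $Q_{DC}$ | DCSBM | $\omega\ne r^2$ | $\log n$ | $\min_\pm\Vert e\pm c\Vert^2$ |
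| $Q_{BM}$ | SBM | $\omega\ne r^2$ | $\log n$ | $\min_\pm\Vert e\pm c\Vert^2$ |
| $Q_{NG}$ | DCSBM | $\omega>r^2$ | $1$ | $\min_\pm\Vert e\pm c\Vert^2$ |
| $Q_{EX}$ | SBM | $0<\omega=r<1$ | $1$ | $\Vert e-c\Vert^2$ |

These conditions cover the setting of [7], whose proofs take $B$ to have two positive eigenvalues, that is, $\omega>r^2$.

**Theorem 3.1.** *Consider any row of the table, and suppose that $\lambda\ge a\log n$ for a fixed $a>0$. For each $\delta>0$ there is $M=M(r,\omega,\pi,\xi,a,\delta)$ such that the following holds with probability at least $1-n^{-\delta}$. For every $2\times n$ matrix $U_A$, any maximizer $e^*$ of the criterion over $\mathcal E_A$ satisfies*

$$
\frac1n\,d(e^*)\le M\ell\left(\lambda^{-1/2}+\min\{\varepsilon,\varepsilon^2\}\right),\qquad\varepsilon=\|U_A-U_B\|.
$$

*If the rows of $U_A$ are two leading eigenvectors of $A$, then $d(e^*)/n\le M\ell/\sqrt\lambda$.*

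The four rows give Theorems 3.1–3.4 of [7], in that order. The first of these is stated with probability $1-\delta$, which follows by using the exponent $\log_2(1/\delta)$. The proof, in Appendix B, applies Lemma 2.1 with $Bz=\Theta c$.

### 3.2. Theoretical comparisons

The only earlier proof of these five theorems that we know is the one in [7]. It uses fourteen lemmas, while ours uses four. Both compare the sample and population objectives uniformly over labels. For the random graph results, both quote the same bound on $\|A-\mathbb E[A]\|$ from [8]. Theorem 2.2 uses no outside result.

For the general theorem, [7] proves a Lipschitz bound in projected coordinates and approximates $U_Bc$ from the convex hull of $U_B\mathcal E_A$. Returning from that hull to a label vector requires convexity or knowledge of the shape of the projected cube. Lemma 2.1 produces a label vector at once. In block models it amounts to taking the signs of $\Pi\Theta c$, so it is close to the sign argument used in [7, Theorem 3.5] for a different, search-free estimator, which we do not revisit.

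The shorter proof also gives somewhat more. The subspace error is squared, and the degree parameters need not be independent or identically distributed. The likelihoods are covered when $\omega<r^2$, and modularity is covered under the DCSBM.

## Appendix A. Proofs for Section 2

In both appendices, $M$ is a positive constant that depends only on the fixed parameters and may differ between occurrences.

*Proof of Lemma 2.1.* Write $\Pi Bz=U_A^Tv$. The linear function $\langle v,\cdot\rangle$ attains its maximum over the polytope $U_A[-1,1]^n$ at an extreme point, which is $U_A\tilde c$ for some $\tilde c\in\mathcal E_A$. Thus $\langle\Pi Bz,c-\tilde c\rangle\le0$, and

$$
\langle Bz,c-\tilde c\rangle\le\langle(I-\Pi)Bz,c-\tilde c\rangle\le\eta\,\|z\|\,\|c-\tilde c\|.\qquad\square
$$

*Proof of Lemma 2.3.* Since $B=U_B^TU_BB$ and $(I-\Pi)U_A^T=0$, we have $(I-\Pi)B=(I-\Pi)(U_B-U_A)^TU_BB$. This gives the first bound. For the second, Weyl's inequality and $\operatorname{rank}B=m$ show that all but the $m$ leading eigenvalues of $A$ have absolute value at most $\|A-B\|$. Hence $\eta\le\|(I-\Pi)A\|+\|A-B\|\le2\|A-B\|$. $\square$

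*Proof of Theorem 2.2.* Every $\tilde c\in\mathcal E_A$ satisfies $f_A(\tilde c)\le f_A(e^*)$, so

$$
f_B(c)-f_B(e^*)\le f_B(c)-f_B(\tilde c)+2\max_{e\in\{-1,1\}^n}|f_A(e)-f_B(e)|. \tag{A.1}
$$

The forms $h_{T,j}$ are $O(n^2)$, so by (1) we have $|g_j'|\le M\log n$ at and between their values. Also $|h_{A,j}(e)-h_{B,j}(e)|\le4n\|A-B\|$. The last term of (A.1) is therefore at most $Mn\log n\,\|A-B\|$.

By the chain rule, $\nabla f_B(c)=Bz$, where

$$
z=\sum_jg_j'\big(h_{B,j}(c)\big)(2c+s_{j1}+s_{j2}),\qquad\|z\|\le M\sqrt n\log n.
$$

Take $\tilde c$ from Lemma 2.1. By (2), $f_B$ lies above its tangent plane at $c$, so

$$
f_B(c)-f_B(\tilde c)\le\langle Bz,c-\tilde c\rangle\le2\sqrt n\,\eta\,\|z\|\le Mn\log n\cdot\eta .
$$

By (3) and (4), the left side of (A.1) is at least $\Delta\|e^*-c\|^2/(M_3M_4n)$. This proves the first inequality, and Lemma 2.3 gives the second. $\square$

## Appendix B. Proofs for Section 3

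Fix a row of the table, with criterion $Q$. Let $\bar O$ and $\bar Q$ denote $O$ and $Q$ computed from $B$ instead of $A$. Note that $\lambda\ge a\log2$. The row sums of $B$ are at most $M\lambda$, and hence $\|B\|\le M\lambda$.

The first lemma shows that each mislabeled node costs at least a fixed multiple of $\lambda$.

**Lemma B.1.** *Every label vector $e$ satisfies $\bar Q(c)-\bar Q(e)\ge\lambda\,d(e)/M$.*

*Proof.* Let $w_k$ be the total $\theta$-weight of community $k$, and put $W=\operatorname{diag}(w_1,w_2)$. Let $x$ and $y$ be the fractions of $w_1$ and $w_2$ carried by nodes with $e_i\ne c_i$. Then $Z_c^T\Theta Z_e=WK$ for the confusion matrix $K$ below, and (3.1) gives

$$
\bar O(e)=K^TSK,\qquad S=\bar O(c)=\frac\lambda nWPW,\qquad K=\begin{pmatrix}1-x&x\\ y&1-y\end{pmatrix}.
$$

Put $t=\det K=1-x-y$. At most $\xi^2n(x+y)$ nodes have $e_i\neq c_i$, so $d(e)\le4\xi^2n\min\{1,1-t\}$. It is therefore enough to show that

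$$
\bar Q(c)-\bar Q(e)\ge\min\{1,1-t\}\,n\lambda/M. \tag{B.1}
$$

Replacing $e$ by $-e$ changes the sign of $t$. For the first three criteria we may thus assume $0\le t\le1$, so that $1-t^2\ge1-t$. Since $\pi_k/\xi\le w_k/n\le\pi_k\xi$, the matrix $S/(n\lambda)$ lies in a fixed compact set of nonnegative matrices whose determinants have the sign of $\omega-r^2\ne0$.

*Modularity.* The total $\bar O_1+\bar O_2$ does not depend on $e$, and $\det\bar O(e)=t^2\det S$. Hence $\bar Q_{NG}(e)=t^2\bar Q_{NG}(c)$. By compactness, $\bar Q_{NG}(c)\ge n\lambda/M$, and (B.1) follows.

*DCSBM likelihood.* For a nonzero, nonnegative $2\times2$ matrix $R$, let

$$
J(R)=\sum_{k,l}R_{kl}\log\frac{R_{kl}}{R_{k+}R_{+l}/R_{++}},
$$

where $+$ denotes summation over an index. This is $R_{++}$ times the mutual information of the table $R/R_{++}$. So $J$ is continuous, homogeneous of degree one and invariant under transposition. It vanishes when $R$ has rank one and is positive otherwise. In particular, $J(S)\ge n\lambda/M$ by compactness.

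As $K$ ranges over stochastic matrices, the row sums of $RK$ stay fixed, while its entries and column sums are linear in $K$. Since $u\log(u/v)$ is jointly convex, $K\mapsto J(RK)$ is convex. Our $K$ is the convex combination

$$
K=tI+x\begin{pmatrix}0&1\\0&1\end{pmatrix}+y\begin{pmatrix}1&0\\1&0\end{pmatrix},
$$

and the last two matrices have rank one. Therefore $J(RK)\le tJ(R)$. Applying this twice gives

$$
J(K^TSK)\le tJ(K^TS)=tJ(SK)\le t^2J(S).
$$

Since $\bar Q_{DC}(e)=J(\bar O(e))-S_{++}\log S_{++}$, we obtain (B.1).

*SBM likelihood.* We have $\bar Q_{BM}=\bar Q_{DC}+2\sum_k\bar O_k\log(\bar O_k/n_k)$. Because $\Theta=I$, the row vectors $(\bar O_1,\bar O_2)$ and $(n_1,n_2)$ at $e$ both equal their values at $c$ multiplied by $K$. By the log-sum inequality, the added sum is no larger at $e$ than at $c$. So (B.1) follows from the previous case.

*Extraction.* The criterion is linear in the matrix from which it is computed, and it vanishes for constant matrices. As $\omega=r$, we may replace $B$ by the matrix that equals $(1-r)\lambda/n$ within community 1 and zero elsewhere. Let $p=n\pi_1(1-x)$ be the number of nodes with $e_i=c_i=1$, so that $n_1=p+n\pi_2y$. If $n_1>0$, then

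$$
\bar Q_{EX}(e)=(1-r)\lambda\Big(\frac{p^2}{n_1}-\pi_1p\Big)=\frac p{n_1}\cdot t\cdot(1-r)\pi_1\pi_2\,n\lambda .
$$

Thus $\bar Q_{EX}(c)=(1-r)\pi_1\pi_2n\lambda$ and $\bar Q_{EX}(e)\le\max\{t,0\}\,\bar Q_{EX}(c)$. The last inequality also holds if $n_1=0$, and it gives (B.1). $\square$

The second lemma bounds the effect of changing the matrix or the labels.

**Lemma B.2.** *Every label vector $e$ satisfies*

$$
|Q(e)-\bar Q(e)|\le M\ell\,\big(1+n\|A-B\|\big),\qquad|\bar Q(e)-\bar Q(c)|\le M\ell\lambda\,\|e-c\|^2 .
$$

*Proof.* The likelihoods are linear combinations of the terms $\phi(O_{kl})$, $\phi(O_k)$ and $O_k\log n_k$, where $\phi(u)=u\log u$. We have $|\phi|\le1/2$ on $[0,1]$ and $|\phi'|\le1+2\log n$ on $[1,n^2]$. The function $uv/(u+v)$ in $Q_{NG}$ is $1$-Lipschitz in each of $u,v\ge0$. So with $n_1,n_2$ held fixed, replacing a table of counts $O$ by another, $O'$, changes the criterion by at most

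$$
M\ell\Big(1+\max_{k,l}|O_{kl}-O'_{kl}|\Big)+\frac n{n_1}|O_{11}-O'_{11}|. \tag{B.2}
$$

The last term occurs only for $Q_{EX}$ with $n_1>0$. The first claim follows, since $|O_{kl}(e)-\bar O_{kl}(e)|\le\sqrt{n_kn_l}\,\|A-B\|$.

For the second claim, let $e\ne c$. We pass from $\bar Q(e)$ to $\bar Q(c)$ by changing first the class sizes and then the table. Put $u_k=n_k(e)/n_k(c)\le1/\pi_k$. Then

$$
\bar O_{kl}(e)\le\bar O_k(e)\le M\lambda nu_k,\qquad n|u_k-1|\le M\|e-c\|^2.
$$

Replacing $n_k(e)$ by $n_k(c)$ has no effect on $\bar Q_{DC}$ or $\bar Q_{NG}$, and none on any criterion if $u_k=0$. Otherwise it changes $\bar Q_{BM}$ by at most $M\lambda n\,u_k|\log u_k|$ and $\bar Q_{EX}$ by at most $M\lambda n\,u_k|1/u_k-1|$. Both are at most $M\lambda\|e-c\|^2$, because $u|\log u|\le\max\{1,u\}\,|u-1|$.

Next, switching one label changes each $\bar O_{kl}$ by at most $M\lambda$, so $|\bar O_{kl}(e)-\bar O_{kl}(c)|\le M\lambda\|e-c\|^2$. Apply (B.2) with $n_1=n\pi_1$. Its additive constant is absorbed because $\lambda\|e-c\|^2\ge4a\log2$. $\square$

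*Proof of Theorem 3.1.* We first find a candidate close to $c$. Let $z=(n/\lambda)Z_cW^{-1}P^{-1}(1,-1)^T$, where $W=Z_c^T\Theta Z_c$ as above. By (3.1), $Bz=\Theta c$. The entries of $z$ are $O(1/\lambda)$, so $\|z\|\le M\sqrt n/\lambda$. Lemma 2.1 gives $\tilde c\in\mathcal E_A$ with

$$
\frac{\|c-\tilde c\|^2}{2\xi}\le\sum_i\theta_i(1-c_i\tilde c_i)=\langle Bz,c-\tilde c\rangle\le\frac{M\sqrt n\,\eta}{\lambda}\,\|c-\tilde c\|. \tag{B.3}
$$

Hence $\|c-\tilde c\|^2\le Mn\eta^2/\lambda^2$.

Inequality (A.1) uses only the definition of $e^*$, so it holds with $Q,\bar Q$ in place of $f_A,f_B$. Bound its left side by Lemma B.1 and its right side by Lemma B.2, and divide by $n\lambda$. This gives the deterministic bound

$$
\frac1n\,d(e^*)\le M\ell\left(\frac{\eta^2}{\lambda^2}+\frac{1+\|A-B\|}{\lambda}\right). \tag{B.4}
$$

It remains to bound $\|A-B\|$, for which we use the following result.

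> **[8, Theorem 5.2].** Let $G$ be the adjacency matrix of a random graph on $n$ nodes whose edges occur independently, with probabilities at most $D/n$, where $D\ge a\log n$. For every $\delta>0$ there is $C=C(a,\delta)$ such that $\|G-\mathbb E[G]\|\le C\sqrt D$ with probability at least $1-n^{-\delta}$.

Apply it to the off-diagonal part of $A$, with $D=\xi^2\max\{1,r,\omega\}\lambda$. The diagonal part of $A-B$ has norm at most $1$. So with probability at least $1-n^{-\delta}$ we have $1+\|A-B\|\le M\sqrt\lambda$, and the second term in the parentheses of (B.4) is at most $M\lambda^{-1/2}$.

By Lemma 2.3, the first term is at most $M\varepsilon^2$. This proves the first claim when $\varepsilon\le1$. When $\varepsilon>1$, the claim holds because $d(e^*)\le4n$. If $U_A$ consists of leading eigenvectors of $A$, then on the same event Lemma 2.3 gives $\eta^2/\lambda^2\le M/\lambda\le M\lambda^{-1/2}$, which proves the second claim. $\square$

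For i.i.d. $\theta_i$ of mean one, $\varepsilon$ may also be measured against the eigenvectors of the unconditional mean, which is (3.1) with $\Theta=I$. Apply (B.3) and the first bound of Lemma 2.3 to that matrix to get $\|c-\tilde c\|^2\le Mn\varepsilon^2$. The rest of the proof is unchanged.
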